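# Shallow ReLU$^s$ Networks in $L^p$-Type Spaces: Approximation by Removing One Neuron at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the approximation theorem of Li, Liu and Shi for shallow ReLU$^s$ networks over the $L^p$-type spaces $\widetilde{\mathcal F}_{p,\tau_d,s}$, $1\le p<2$. By solving one underdetermined linear system, we remove a neuron from a normalized network of width $n$ and increase its squared $L^2$ error by only $O(n^{-2-\frac{2s+1}{d}})$. Summing over $n>m$ gives the rate $O(m^{-\frac12-\frac{2s+1}{2d}})$, which implies both of their bounds. The proof needs no harmonic analysis, polynomial interpolation, random sampling or discrepancy theory. It applies to every parameter measure, and its constant is polynomial in $d$ for fixed $s$.

## 1 Introduction

Networks with the activation $\sigma_s(t)=\max\{0,t\}^s$, $s\in\mathbb N_0$, are piecewise polynomial, which makes them a common tool in regression and in the numerical solution of differential equations. The shallow networks of width $m$ form the class
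$$
\Sigma_m^s=\Big\{\sum_{i=1}^m a_i\sigma_s(w_i\cdot x+b_i):\ a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\}.
$$
Their natural targets are the networks of infinite width,
$$
f(x)=\int_{\mathbb S^d}a(\theta)\,\sigma_s\big(\theta\cdot(x,1)\big)\,d\nu(\theta),
$$
where $\nu$ is a probability measure. The condition $a\in L^p(\nu)$ defines the $L^p$-type space $\widetilde{\mathcal F}_{p,\nu,s}$ (Bach, 2017; Celentano et al., 2021; Chen et al., 2025). As $p$ decreases from $2$ to $1$, these spaces grow from a reproducing kernel Hilbert space toward the Barron space.

The main theorem of Li, Liu and Shi (2026, Section 3.1) bounds the $L^2$ distance from such an $f$ to $\Sigma_m^s$ when $1\le p<2$ and $\nu$ is the uniform measure $\tau_d$. It is restated in full as Corollary 2 below. We show that it follows from the pigeonhole principle, a dimension count and the Pythagorean theorem.

### 1.1 Related Work

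We begin with the existing proofs, and then turn to the sources of the ideas used here.

Li, Liu and Shi first approximate $f$ by an element of $\widetilde{\mathcal F}_{2,\tau_d,s}$. This step uses an extension to the sphere, the Funk–Hecke formula, $L^p\to L^2$ bounds for spherical-harmonic projections, and moduli of smoothness. They then apply the uniform approximation theorem of Siegel (2025), which rests on geometric discrepancy theory.

The literature already contains a shorter route. Since $L^p(\nu)\subset L^1(\nu)$, the target lies in the variation space. There Siegel and Xu (2024) proved the rate $m^{-\frac12-\frac{2s+1}{2d}}$, extending the result of Makovoz (1996) for $s=0$. Quoting their theorem only moves the work, so their proof is the right benchmark. It is the simplest earlier proof we know, and it has three parts:

1. The map from parameters to neurons is shown to have smoothness $s+\frac12$ as an $L^2$-valued map on a manifold.
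2. This map is interpolated by piecewise polynomials in charts, with bounds on the interpolation error and coefficients.
3. Maurey's sampling lemma (Pisier, 1981) is applied to the remainder.

DeVore et al. (2025) follow a related scheme for weighted spaces with $s=1$. He and Tian (2026) also combine interpolation with sampling, for $L^p$ densities and inner parameters independent of the target.

Our removal step is a variant of the elimination step in Carathéodory's theorem. Bourgain and Lindenstrauss (1988) and Matoušek (1996) matched moments within small groups of parameters, so that only the hyperplanes crossing a group cause error. Local Carathéodory reduction also underlies the recombination method of Litterer and Lyons (2012). Recursions for the squared error are familiar from greedy approximation (Jones, 1992), where atoms are added.

The two constructions closest to ours are the following. Siegel (2025) discards a fixed fraction of the neurons in each round by a discrepancy argument, and obtains a reweighted subnetwork with no larger coefficient sum; Yang and Shi (2026) give weighted results of this kind. Wang et al. (2025), in a smooth setting, remove one point at a time from a small cluster while matching moments.

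### 1.2 Contributions

The rate in Theorem 1 is that of Siegel and Xu. What this paper adds is the proof, which has the following features.

- **One lemma replaces both interpolation and sampling.** To the moment equations we add a single linear equation, which makes the change in the network orthogonal to the current residual. Squared errors then add exactly. We have not found this argument in earlier work.
- **No regularity or stability estimates are needed.** We never differentiate a neuron or invert a matrix. Any nonzero solution of the linear system works, however degenerate the configuration of parameters.
- **The conclusion is stronger than the theorem of Li, Liu and Shi.** The exponent is larger for every $1\le p<2$, the measure $\nu$ is arbitrary, and the constant is explicit.

Section 2 sets up notation and proves two geometric facts. Section 3 states the results, and Section 4 discusses them. Appendix A lists the symbols, and Appendix B contains the proof. No result cited above is used in it.

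## 2 Preliminaries

Throughout, $d\ge2$ and $s\in\mathbb N_0$. The domain $\Omega=\mathbb B^d$ is the Euclidean unit ball, with volume $|\Omega|$. We write $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$.

### 2.1 Function Spaces

**Neurons and networks.** Put $\tilde x=(x,1)$, so that $\|\tilde x\|_2\le\sqrt2$ on $\Omega$. For $\theta\in\mathbb S^d$, let $\varphi_\theta(x)=\sigma_s(\theta\cdot\tilde x)$. Here $\sigma_0$ is the indicator of $(0,\infty)$; its value at $0$ does not affect $\varphi_\theta$ as an element of $L^2(\Omega)$. The normalized networks
$$
\mathcal C_n=\Big\{\sum_{i=1}^n a_i\varphi_{\theta_i}:\ \theta_i\in\mathbb S^d,\ \sum_{i=1}^n|a_i|\le1\Big\}\subset\Sigma_n^s
$$
form an increasing sequence of sets, since zero coefficients are allowed.

**$L^p$-type spaces.** For a finite signed Borel measure $\mu$ on $\mathbb S^d$, with total variation $\|\mu\|$, set $f_\mu=\int\varphi_\theta\,d\mu(\theta)$. Given a probability measure $\nu$ on $\mathbb S^d$ and $1\le p\le\infty$, define
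$$
\widetilde{\mathcal F}_{p,\nu,s}=\{f_{a\nu}:a\in L^p(\nu)\},\qquad
\|f\|_{\widetilde{\mathcal F}_{p,\nu,s}}=\inf\{\|a\|_{L^p(\nu)}:f=f_{a\nu}\}.
$$

### 2.2 Background: Cells and Slabs

**Cells.** *For each integer $k\ge1$, the sphere $\mathbb S^d$ can be partitioned into at most $2(d+1)k^d$ Borel sets of diameter at most $2\sqrt d/k$.*

To see this, cut each of the $2(d+1)$ faces of $[-1,1]^{d+1}$ into $k^d$ cubes of side $2/k$, assigning each shared boundary point to one cube. Then project radially onto the sphere. On these faces, radial projection is the nearest-point projection onto the unit ball, so it does not increase distances.

**Slabs.** *For $\theta\in\mathbb S^d$ and $t>0$,*
$$
\big|\{x\in\Omega:|\theta\cdot\tilde x|\le t\}\big|\le4d\,t\,|\Omega|. \tag{1}
$$

We may assume that $t\le\frac12$ and that the set is nonempty. Writing $\theta=(w,b)$, we then have $|b|\le\|w\|_2+\frac12$. Since $\|w\|_2+|b|\ge1$, it follows that $\|w\|_2\ge\frac14$. The slab therefore has width at most $8t$, and its part in $\Omega$ has volume at most $8t|\mathbb B^{d-1}|$. Finally, $|\Omega|\ge\frac2d|\mathbb B^{d-1}|$, because $\Omega$ contains the double cone over its equatorial section.

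## 3 Approximation Results

The following constants depend only on $d$ and $s$:
$$
\gamma=\frac{2s+1}{d},\qquad K=\binom{d+s}{s}+3,\qquad n_0=4(d+1)K,\qquad
A=8dK^2|\Omega|\big(12\sqrt d\,n_0^{1/d}\big)^{2s+1}. \tag{2}
$$

### 3.1 Approximation of $L^p$-type Spaces

**Theorem 1 (Approximation of integral representations).** *Let $\mu$ be a signed Borel measure on $\mathbb S^d$ with $\|\mu\|\le1$. For every $m\ge1$,*
$$
\inf_{g\in\mathcal C_m}\|f_\mu-g\|_{L^2}\le\sqrt A\;m^{-\frac12-\frac{2s+1}{2d}}. \tag{3}
$$
*Consequently, for every probability measure $\nu$ on $\mathbb S^d$, every $1\le p\le\infty$ and every $f\in\widetilde{\mathcal F}_{p,\nu,s}$,*
$$
\inf_{f_m\in\Sigma_m^s}\|f-f_m\|_{L^2}\le\sqrt A\,\|f\|_{\widetilde{\mathcal F}_{p,\nu,s}}\,m^{-\frac12-\frac{2s+1}{2d}}. \tag{4}
$$

**Corollary 2 (The theorem of Li, Liu and Shi).** *Let $d\ge2$, $s\in\mathbb N_0$, $1\le p<2$ and $p^*=\frac{2d+2}{d+3}$. For all $f\in\widetilde{\mathcal F}_{p,\tau_d,s}$ and $m\ge1$,*
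$$
\inf_{f_m\in\Sigma_m^s}\|f-f_m\|_{L^2}\le\sqrt A\,\|f\|_{\widetilde{\mathcal F}_{p,\tau_d,s}}
\begin{cases}
m^{-\frac{p(2s+2d+1)-2d}{2dp}},&1\le p\le p^*,\\[4pt]
m^{-\frac{p(4s+3d-1)-2d+2}{4dp}},&p^*<p<2.
\end{cases}
$$

The corollary follows from (4) with $\nu=\tau_d$. Indeed, with $r=\frac12+\frac{2s+1}{2d}$, its two exponents are
$$
\frac{p(2s+2d+1)-2d}{2dp}=r-\Big(\frac1p-\frac12\Big),\qquad
\frac{p(4s+3d-1)-2d+2}{4dp}=r-\frac{d-1}{2d}\Big(\frac1p-\frac12\Big)-\frac1{2d},
$$
and both are smaller than $r$ when $p<2$.

To prove Theorem 1, we start from a very wide network close to $f_\mu$ and shrink it to width $m$. The next lemma bounds the cost of each step.

**Lemma 3 (Removing one neuron).** *Let $f\in L^2(\Omega)$ and $n\ge n_0$. For every $g\in\mathcal C_n$ there is $g'\in\mathcal C_{n-1}$ such that*
$$
\|f-g'\|_{L^2}^2\le\|f-g\|_{L^2}^2+A\,n^{-2-\gamma}.
$$

The idea is that some $K$ neurons have coefficients $O(1/n)$ and parameters within $O(n^{-1/d})$ of one another. Outside a thin slab, these neurons are either all zero or all polynomials of degree at most $s$. A linear relation among those polynomials lets us delete one neuron while changing the network only inside the slab. The value of $K$ leaves room for two more linear conditions. One preserves $\sum_i|a_i|$, and the other makes the change orthogonal to $f-g$. Appendix B gives the details.

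### 3.2 Other Parameterizations and Dimension Dependence

**Other parameterizations.** For $v=(w,b)\ne0$, homogeneity gives $\sigma_s(v\cdot\tilde x)=\|v\|_2^s\,\varphi_{v/\|v\|_2}(x)$. Any representation $f=\mathbb E[a\,\sigma_s(v\cdot\tilde x)]$ can thus be rewritten as $f=f_\mu$ with $\|\mu\|\le\mathbb E[|a|\,\|v\|_2^s]$. Hence (4) holds for parameter measures on $\mathbb S^{d-1}\times[-1,1]$, with an extra factor $2^{s/2}$. It also holds for the Barron norm $\inf\mathbb E[|a|\,\|v\|_1^s]$, with no extra factor. After a dilation of $x$, the same rescaling extends the rate to any bounded domain.

**Dimension dependence.** We have $K\le4\binom{d+s}{s}\le4\min\{(d+1)^s,(s+1)^d\}$. The second bound gives $n_0^{1/d}\le32(s+1)$. Inserting this and the first bound into (2) yields
$$
\sqrt A\le C_s\,d^{\frac{6s+3}{4}}\,|\Omega|^{1/2},
$$
where $C_s$ depends only on $s$. So the constant is polynomial in $d$ even when Lebesgue measure on $\Omega$ is normalized to have mass one.

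## 4 Conclusion and Discussion

The $L^p$-type approximation theorem follows from a single removal step and a telescoping sum. The exponent $p$ enters only through the inequality $\|a\|_{L^1(\nu)}\le\|a\|_{L^p(\nu)}$, so the breakpoint $p^*$ plays no role. The proof also covers two matters raised by Li, Liu and Shi: general parameter measures, and the dependence of the constant on $d$. Their results on Sobolev spaces and generalization are separate from this theorem and are not treated here.

We close with two comments on the reach of the method.

- **Optimality.** Liu, Mao and Xu (2025) identify $\widetilde{\mathcal F}_{2,\tau_d,s}$ with the Sobolev space $H^{(d+2s+1)/2}(\Omega)$. On the unit ball of that space, the worst-case error of $\Sigma_m^s$ is at least a constant times $(m\log m)^{-r}$; see Siegel (2025, Section 1). For $\nu=\tau_d$ and $1\le p\le2$, the exponent in (4) therefore cannot be increased.
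- **Other norms.** The orthogonality condition uses the inner product of $L^2$. Our argument does not recover the $L^\infty$ theorem of Siegel (2025).

## Appendix A. Symbol Table

| Symbol | Meaning | Defined in |
|---|---|---|
| $\Sigma_m^s$ | Shallow ReLU$^s$ networks of width $m$ | Section 1 |
| $\tau_d$ | Uniform probability measure on $\mathbb S^d$ | Section 1 |
| $\tilde x$, $\varphi_\theta$ | The vector $(x,1)$ and the neuron $\sigma_s(\theta\cdot\tilde x)$ | Section 2.1 |
| $\mathcal C_n$ | Normalized networks of width $n$ | Section 2.1 |
| $f_\mu$ | The integral $\int\varphi_\theta\,d\mu(\theta)$ | Section 2.1 |
| $\widetilde{\mathcal F}_{p,\nu,s}$ | $L^p$-type space | Section 2.1 |
| $\gamma,K,n_0,A$ | Constants depending on $d$ and $s$ | Equation (2) |

## Appendix B. Proof of Theorem 1

**Proof of Lemma 3.** Write $g=\sum_{i=1}^na_i\varphi_{\theta_i}$ with $\sum_i|a_i|\le1$.

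*Step 1: Find $K$ nearby neurons with small coefficients.* At least $n/2$ indices satisfy $|a_i|\le2/n$. Take the partition of Section 2.2 with $k=\lfloor(n/n_0)^{1/d}\rfloor\ge\frac12(n/n_0)^{1/d}$. It has at most $2(d+1)n/n_0=n/(2K)$ cells, so one cell contains $\theta_i$ for $K$ of these indices. Call this set of $K$ indices $I$. For $i,j\in I$ and $x\in\Omega$,
$$
|\theta_i\cdot\tilde x-\theta_j\cdot\tilde x|\le\frac{2\sqrt{2d}}{k}\le t,\qquad\text{where }t:=6\sqrt d\,(n_0/n)^{1/d}. \tag{5}
$$

*Step 2: Remove one of them.* For $c\in\mathbb R^I$, put $u=\sum_{i\in I}c_ia_i\varphi_{\theta_i}$ and impose the conditions
$$
\sum_{i\in I}c_ia_i(\theta_i\cdot\tilde x)^s\equiv0,\qquad
\sum_{i\in I}c_i|a_i|=0,\qquad
\langle f-g,u\rangle=0. \tag{6}
$$
The first is an identity between polynomials in $x$ of degree at most $s$, which form a space of dimension $\binom{d+s}{s}$. Thus (6) consists of $K-1$ homogeneous linear equations in $K$ unknowns, and it has a nonzero solution $c$. Choose $j\in I$ with $|c_j|$ maximal and divide $c$ by $-c_j$. Now $c_j=-1$, and $|c_i|\le1$ for all $i\in I$.

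Let $g'=g+u$. This replaces $a_i$ by $(1+c_i)a_i$ for $i\in I$, so the $j$th neuron disappears. Since $1+c_i\ge0$, the second condition in (6) shows that the sum of the absolute values of the coefficients is unchanged. Hence $g'\in\mathcal C_{n-1}$. By the third condition,
$$
\|f-g'\|_{L^2}^2=\|f-g\|_{L^2}^2+\|u\|_{L^2}^2 .
$$

*Step 3: Bound the change.* Let $x\in\Omega$. By (5), there are three cases.

- If $\theta_j\cdot\tilde x<-t$, then $\theta_i\cdot\tilde x<0$ for all $i\in I$, so $u(x)=0$.
- If $\theta_j\cdot\tilde x>t$, then $\varphi_{\theta_i}(x)=(\theta_i\cdot\tilde x)^s$ for all $i\in I$, so $u(x)=0$ by the first condition in (6).
- If $|\theta_j\cdot\tilde x|\le t$, then $|\theta_i\cdot\tilde x|\le2t$ for all $i\in I$, so $|u(x)|\le\frac{2K}{n}(2t)^s$.

The slab estimate (1) now gives
$$
\|u\|_{L^2}^2\le\frac{4K^2}{n^2}(2t)^{2s}\cdot4d\,t\,|\Omega|
=\frac{8dK^2|\Omega|}{n^2}(2t)^{2s+1}=A\,n^{-2-\gamma}.\qquad\blacksquare
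$$

**Proof of Theorem 1.** Put $E_n=\inf_{g\in\mathcal C_n}\|f_\mu-g\|_{L^2}$.

We first check that $E_n\to0$. By dominated convergence, $\theta\mapsto\varphi_\theta$ is continuous from $\mathbb S^d$ to $L^2(\Omega)$. This includes $s=0$, because $\{x:\theta\cdot\tilde x=0\}$ is a null set. By compactness, the map is uniformly continuous. Let $Q_\ell$ be the nonempty cells of Section 2.2, and pick $\theta_\ell\in Q_\ell$. Then $\sum_\ell|\mu(Q_\ell)|\le1$, and Minkowski's inequality gives
$$
\Big\|f_\mu-\sum_\ell\mu(Q_\ell)\varphi_{\theta_\ell}\Big\|_{L^2}
\le\sup_{\|\theta-\theta'\|_2\le2\sqrt d/k}\|\varphi_\theta-\varphi_{\theta'}\|_{L^2}\longrightarrow0\qquad(k\to\infty).
$$
Since $E_n$ is nonincreasing, it tends to $0$.

Taking the infimum over $g$ in Lemma 3 gives $E_{n-1}^2-E_n^2\le An^{-2-\gamma}$ for $n\ge n_0$. For $m\ge n_0$, therefore,
$$
E_m^2=\sum_{n>m}\big(E_{n-1}^2-E_n^2\big)\le A\int_m^\infty y^{-2-\gamma}\,dy\le A\,m^{-1-\gamma}.
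$$
For $m<n_0$, take $g=0$. Since $|f_\mu|\le2^{s/2}$ and $n_0\le8dK^2$, the definition of $A$ gives
$$
E_m^2\le2^s|\Omega|\le A\,n_0^{-1-\gamma}\le A\,m^{-1-\gamma}.
$$
This proves (3).

Finally, suppose $f=f_{a\nu}$. By Hölder's inequality, $\|a\nu\|=\|a\|_{L^1(\nu)}\le\|a\|_{L^p(\nu)}$. Rescaling (3) and taking the infimum over all such $a$ yields (4). $\blacksquare$
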